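\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\pagestyle{plain}
\title{Direction Preservation under\\ Arbitrary Linear Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-precision systems often transform a vector linearly, adapt the scalar alphabets through side information, and only then round. Zadeh and Constantinides showed that one fixed alphabet, used in the standard basis, leaves some direction nearly orthogonal to every codeword in high dimension. This work determines how much of that loss transforms and side information can recover.

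Consider $n$ coordinates with $q$ levels each, any invertible transform, and $h$ header bits that may select a different alphabet for every coordinate. With $\Lambda=\log_2(2+n/(h+1))$, the best worst-case angle $w$ is proven to satisfy $1/\sin w-1\asymp q/\Lambda$, for $h\le n$ and $3\le q\le 2^{\sqrt n}$. Block floating point with no transform attains this order. Hence no transform, however ill-conditioned, saves more than a constant number of bits per coordinate.

Choosing among transforms has a very different effect. With $K$ transforms, $\sin w\asymp 1/q+K^{-1/2}\Lambda/(\Lambda+q)$, and $w$ tends to exactly $\arcsin(1/\sqrt K)$ when $q\to\infty$ with $q=o(\Lambda)$. If a growing but sublinear header may also allocate bits, the least rate for a worst-case angle $\theta$ is $((1-K\sin^2\theta)_++o(1))\log_2\Lambda$ bits per coordinate.

The lower bounds rest on a new witness, built by orthogonalizing the rows of the inverse transform in random order.
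\end{abstract}

\section{Introduction}

When a vector is stored together with a scale factor, its low-precision elements only need to convey a direction. Zadeh and Constantinides~\cite{ZC} therefore measure a number format by the largest angle between a direction and its nearest codeword. They prove that for a $q$-element alphabet $A$, the product code $A^n$ misses some direction by an angle whose cosine is $O(\sqrt{q/\log n})$. An unconstrained spherical code of the same size has worst-case angle tending to $\arcsin(1/q)$.

That theorem concerns one alphabet in the standard basis. Current quantization pipelines have much more freedom. They rotate the vector or apply a learned non-orthogonal map~\cite{quarot,flatquant,jokar}. They store block scales~\cite{mx}, zero points and outliers, and they may vary the precision between coordinates. The motive is to tame vectors with entries of very unequal size, and the hard direction of~\cite{ZC} is such a vector. It is thus natural to ask whether \textit{the directional loss is a property of scalar number formats, or only of a poorly chosen basis}.

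The argument of~\cite{ZC} does not decide this. It sorts the entries of a codeword and reads off the norm from them. Under a general transform $T$, the norm of $Tx$ can be tiny through cancellation, and cancellation does help. A nearly singular square matrix can imitate an overcomplete Kashin frame~\cite{kashin,LV} on a subspace of dimension $0.99n$, and every direction in that subspace is then covered to within $O(1/q)$.

We show that the loss nevertheless survives every transform, and we find what is needed to remove it. The contributions are as follows.
\begin{enumerate}
\item A lower bound on the worst-case angle for arbitrary invertible transforms and arbitrary adaptive per-coordinate alphabets (Theorem~\ref{thm:obstruction}). It needs no assumption on conditioning or on the spacing of levels.
\item A proof that block floating point is optimal, up to a constant factor in the alphabet size, among all formats with one transform and the same header length (Theorem~\ref{thm:one}).
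\item The optimal error with $K$ transforms, up to absolute constants, and its exact limit $\arcsin(1/\sqrt K)$ (Theorem~\ref{thm:many}).
\item The optimal rate under adaptive bit allocation, with its exact leading constant (Theorem~\ref{thm:rate}).
\end{enumerate}

\section{Background and Related Work}

\subsection{Directional Coverage of Product Codes}
The closest earlier work is~\cite{ZC}, from which we take the covering objective. Its lower bound uses the \emph{harmonic witness}, the direction of $(1,2^{-1/2},\dots,n^{-1/2})$, which it traces to~\cite{devore}. For each fixed bit-width of at least two, it also gives alphabets of the matching order $\cos^2 w\asymp q/\log n$. Its benchmark, and ours, is Wyner's theorem~\cite{wyner}: a spherical code reaches a fixed angle $\theta$ with $\log_2(1/\sin\theta)+o(1)$ bits per coordinate.

\subsection{Transforms and Block Formats}
Classical transform coding optimizes the transform for a given source distribution~\cite{goyal}. The survey~\cite{jokar} covers transforms for neural networks and lists the co-design of transform and format as an open problem. A lower bound for dithered scalar quantization of a fixed matrix product appears in~\cite{sao}. Our question is the minimax one: the transform and format are optimized together, the encoder is arbitrary, and the input is worst-case.

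Randomized rotations give expected error $O(1/q)$ for each input chosen independently of the rotation~\cite{turboquant,dash}. Such schemes draw on a very large family of transforms, and Theorem~\ref{thm:many} says how large the family must be. Logarithmic levels and adaptive ranges are known to reduce the dependence on dimension~\cite{nuqsgd,ratq}. Our one-transform upper bound is an elementary construction of that kind.

\subsection{Bases and Frames}
Building on Kashin~\cite{kashin}, Lyubarskii and Vershynin~\cite{LV} obtain worst-case error $O_\delta(1/q)$ from frames with $(1+\delta)n$ vectors. Our upper bounds for several transforms use a version of their uncertainty principle, and Corollary~\ref{cor:frames} is a converse to their result. Coefficient quantization for semi-normalized bases and frames in Banach spaces is studied in~\cite{DOSZ,CDOSZ}. There the error is absolute and the codewords are not rescaled.

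\subsection{Borrowed Techniques}
The smoothing step in Lemma~\ref{lem:level} is familiar from PAC-Bayesian analysis~\cite{catoni}. Bounding a Gaussian mass one Gram--Schmidt direction at a time is standard for lattices~\cite{klein}. Lemma~\ref{lem:budget} uses leave-one-out averaging over a random order, as in~\cite{HLW}. Lemma~\ref{lem:scales} is a vector form of Goemans' bound on geometric sequences of subset sums; see~\cite{radzik}.

\section{Definitions}
Norms are Euclidean unless marked, $\log$ is natural, and $x_+=\max\{x,0\}$. The letters $c,C,C_1,\dots$ denote positive absolute constants, of which $c$ and $C$ may change between lines. We write $f\asymp g$ if $cg\le f\le Cg$.

\begin{definition}[Grids and formats]
A \emph{grid} with transform $T\in\mathrm{GL}_n(\R)$ is a set
\[
T(A_1\times\dots\times A_n),
\]
where the alphabets $A_i\subset\R$ are finite and nonempty. A \emph{$(K,h)$-format} is a union of grids that uses at most $K$ transforms, with at most $2^h$ grids for each. It is \emph{$q$-ary} if every alphabet has at most $q$ elements. It has \emph{rate $b$} if every grid has at most $2^{bn}$ points.
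\end{definition}

\begin{remark}[Scope]
The $h$ header bits may depend on the input in any way. They can hold block scales, zero points, outliers, or a choice among tables of levels. They can also select an arbitrary additive offset, because a translate of a grid is a grid with the same transform. Lower bounds pass to subsets. They therefore cover product quantization with sub-codebooks of size $q$, where each coordinate takes at most $q$ values.
\end{remark}

\begin{definition}[Covering objective]
For a format $\cC$, define $F(\cC)\in[0,\pi/2]$ by
\[
\sin F(\cC):=\sup_{u\in\Sph^{n-1}}\ \inf_{\lambda\ge0,\ y\in\cC}\|u-\lambda y\|.
\]
This is the covering radius of the directions of $\cC$, capped at $\pi/2$. The global scale $\lambda$ is free, as in~\cite{ZC}.
\end{definition}

\begin{definition}[Best achievable angle]
Let $w_{n,q}(K,h)$ be the infimum of $F(\cC)$ over $q$-ary $(K,h)$-formats in $\R^n$, and put
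\[
\Lambda:=\log_2\Bigl(2+\frac{n}{h+1}\Bigr).
\]
\end{definition}

Thus $\Lambda$ is about $\log_2 n$ with no header, and about the logarithm of the block size when each block has a few header bits. In Theorems~\ref{thm:obstruction}--\ref{thm:many} and their corollaries, the parameters are integers with
\begin{equation}\label{eq:range}
n\ge3,\quad 0\le h\le n,\quad q\ge2,\quad q,K\le2^{\sqrt n}.
\end{equation}

\begin{remark}[Volume bound]
A cap of angle $\theta\le\pi/2$ has normalized measure at most $\sin^{n-1}\theta$. A $q$-ary $(K,h)$-format has at most $K2^hq^n\le2^{3n}q^{n-1}$ points. Hence
\begin{equation}\label{eq:volume}
\sin w_{n,q}(K,h)\ge\frac1{64q}.
\end{equation}
\end{remark}

\section{A randomized harmonic witness}
\label{sec:witness}
If $\phi_1,\dots,\phi_n$ are the rows of $T^{-1}$, a grid is described by the constraints $\langle\phi_i,y\rangle\in A_i$. This section constructs a random vector, depending on the $\phi_i$ alone, that is far from any one such set with very high probability.

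\begin{definition}[Randomized harmonic witness]
\label{def:witness}
Let $\phi_1,\dots,\phi_m\in\R^n$ be linearly independent. Let $L\ge8$ and $k\ge1$ be integers, put $k_t:=2^{t-1}k$, and assume $k_L\le m$. Draw a uniform permutation $\pi$ of $\{1,\dots,m\}$. Put $I_j:=\{\pi(1),\dots,\pi(j)\}$, and let $P_j$ be the orthogonal projection onto $\spn\{\phi_i:i\in I_j\}$. Given $\pi$, the \emph{$(k,L)$-witness} $U$ is the centered Gaussian vector with covariance
\[
\sum_{t=1}^L\frac{P_{k_t}}{k_t}.
\]
\end{definition}

Let $e_1,e_2,\dots$ be the Gram--Schmidt orthonormalization of $\phi_{\pi(1)},\phi_{\pi(2)},\dots$. With independent standard normal variables $\gamma_j$,
\[
U=\sum_{j\le k_L}\sigma_j\gamma_je_j,\qquad \sigma_j^2:=\sum_{t\le L:\,k_t\ge j}\frac1{k_t}.
\]
For $j\ge k$ we have $\sigma_j\asymp j^{-1/2}$, which is the harmonic profile. Also
\begin{equation}\label{eq:sigma}
\sum_j\sigma_j^2=L,\qquad\sum_j\sigma_j^4=\sum_{t=1}^L\frac{2t-1}{k_t}\le\frac6k.
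\end{equation}

Each of the $L$ levels carries one unit of energy. We will show that a grid can approximate a level only by using alphabet gaps of a suitable size, and that on average a gap suits only $O(1)$ levels.

\begin{definition}[Activity]
Let $A\subset\R$ be finite with $|A|\ge2$. Its \emph{gaps} are the $|A|-1$ differences between consecutive elements. For $0<a\le\bar a$ and $0<\eps\le1$, put
\[
M_\eps(A;a,\bar a):=\sum_{\text{gaps }g}\min\Bigl\{\frac g{\eps a},\,1,\,\frac{\eps\bar a}g\Bigr\}^{1/2}.
\]
For $M\ge0$, put
\begin{align*}
\Theta_\eps(M)&:=1+e^9\bigl(M+\min\{M\eps^{-1/2},M^{2/3}\eps^{-1/3}\}\bigr),\\
R_\eps(M)&:=\log\Theta_\eps(M)+\min\{1,M\}.
\end{align*}
The function $R_\eps$ is increasing and concave.
\end{definition}

\begin{lemma}[One-level estimate]
\label{lem:level}
Let $\Psi$ be a lower triangular $d\times d$ matrix with diagonal entries $\bar a_j>0$. Let $a_j>0$ be at most the distance from row $j$ to the span of all other rows, so that $a_j\le\bar a_j$. Let $\mathcal Y=\Psi^{-1}(A_1\times\dots\times A_d)$ with $2\le|A_j|<\infty$. For $0<\eps\le1$, put $\beta=\eps^{-2}-\frac12$ and $M_j=M_\eps(A_j;a_j,\bar a_j)$. Then a standard Gaussian $\gamma\in\R^d$ satisfies
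\[
\E\,e^{\frac14\|\gamma\|^2-\frac\beta2\dist(\gamma,\mathcal Y)^2}\le\eps^d\exp\sum_{j=1}^dR_\eps(M_j).
\]
\end{lemma}
\begin{proof}
\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:witness}.
\end{proof}

For an ill-conditioned matrix, $a_j$ and $\bar a_j$ can be arbitrarily far apart, so many gaps can be active at once. The random order controls this. For $i\in S$, write
\[
\delta_i(S):=\dist\bigl(\phi_i,\spn\{\phi_l:l\in S\setminus\{i\}\}\bigr),
\]
which is positive and nonincreasing in $S$. For $j\le k_t$, put
\begin{equation}\label{eq:scales}
a_{t,j}:=\frac{\delta_{\pi(j)}(I_{k_t})}{\sqrt{k_t}},\qquad\bar a_j:=\sigma_j\delta_{\pi(j)}(I_j).
\end{equation}
Since $\sigma_j^2\ge1/k_t$, we have $a_{t,j}\le\bar a_j$.

\begin{lemma}[Total activity]
\label{lem:budget}
Fix $\eps\in(0,1]$ and alphabets with $2\le|A_i|\le q$. Put $M_{t,j}=M_\eps(A_{\pi(j)};a_{t,j},\bar a_j)$. With probability at least $1-(m+1)e^{-k/L^2}$ over $\pi$,
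\begin{equation}\label{eq:budget}
\sum_{t=1}^L\frac1{k_t}\sum_{j\le k_t}M_{t,j}\le48q.
\end{equation}
\end{lemma}
\begin{proof}
\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:witness}.
\end{proof}

The right side of \eqref{eq:budget} depends neither on the number of levels nor on the vectors $\phi_i$.

\begin{theorem}[Witness bound]
\label{thm:witness}
Let $q\ge2$, let $1\le|A_i|\le q$, and put
\[
\cZ=\{y\in\R^n:\langle\phi_i,y\rangle\in A_i\text{ for all }i\le m\}.
\]
Put $\Delta_0=\sqrt L/(1+C_1q/L)$. Then the $(k,L)$-witness satisfies
\[
\E_\pi\sup_{v\in\R^n}\Prob\bigl(\dist(U+v,\cZ)<\Delta_0\mid\pi\bigr)\le2ne^{-k/L^2}.
\]
\end{theorem}

\begin{proof}
Enlarge the alphabets so that $|A_i|\ge2$. A value of $\eps$ depending only on $q/L$ is chosen below. Fix $\pi$ satisfying \eqref{eq:budget}. Translating $\cZ$ translates each alphabet and leaves its gaps unchanged, so \eqref{eq:budget} holds for all translates at once. We may therefore take $v=0$.

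For $y\in\cZ$, put $\tilde y_j=\langle y,e_j\rangle/\sigma_j$. Then
\begin{equation}\label{eq:split}
\|U-y\|^2\ge\sum_{t=1}^L\frac1{k_t}\sum_{j\le k_t}(\gamma_j-\tilde y_j)^2.
\end{equation}
Fix $t$, and define $\Psi_{jl}=\sigma_l\langle\phi_{\pi(j)},e_l\rangle$ for $j,l\le k_t$. This matrix is lower triangular with diagonal $\bar a_j$, and
\[
(\Psi\tilde y)_j=\langle\phi_{\pi(j)},y\rangle\in A_{\pi(j)}.
\]
As $\sigma_l\ge k_t^{-1/2}$ for $l\le k_t$, row $j$ is at distance at least $a_{t,j}$ from the span of the others. Apply Lemma~\ref{lem:level} and Markov's inequality. Except with probability $e^{-k_t/L}$, every $y\in\cZ$ satisfies
\begin{multline*}
\frac\beta2\sum_{j\le k_t}(\gamma_j-\tilde y_j)^2\ge\frac14\sum_{j\le k_t}\gamma_j^2+k_t\log\frac1\eps\\
-\sum_{j\le k_t}R_\eps(M_{t,j})-\frac{k_t}L.
\end{multline*}
Divide by $k_t$ and sum over $t$. With $\mu=48q/L$, concavity of $R_\eps$ together with \eqref{eq:budget} and \eqref{eq:split} gives
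\begin{equation}\label{eq:master}
\frac\beta2\dist(U,\cZ)^2\ge\frac{\|U\|^2}4+L\log\frac1\eps-LR_\eps(\mu)-1.
\end{equation}
Since $\E e^{-\tau(\gamma_j^2-1)}\le e^{\tau^2}$ for $\tau\ge0$, a Chernoff bound and \eqref{eq:sigma} give $\|U\|^2\ge L-1$ except with probability $e^{-k/24}$. All exceptional probabilities, including that of Lemma~\ref{lem:budget}, sum to at most
\[
(m+L+2)e^{-k/L^2}\le2ne^{-k/L^2}.
\]

It remains to choose $\eps$. For $\eps=1$ we have $\beta=\frac12$ and $R_1(\mu)\le(2e^9+1)\mu$. Then \eqref{eq:master} gives $\dist(U,\cZ)^2\ge L-C_0q$ for an absolute $C_0$. This suffices when $C_0q/L\le\frac12$, because $1-x\ge(1+x)^{-2}$ on $[0,\frac12]$.

When $C_0q/L>\frac12$, take $\eps=\kappa/(1+\mu)$. For a small absolute $\kappa>0$,
\[
\eps e^{R_\eps(\mu)}\le e\bigl(\kappa+e^9(\kappa+\kappa^{2/3})\bigr)\le e^{-1}.
\]
The right side of \eqref{eq:master} is then at least $L$, so $\dist(U,\cZ)\ge\eps\sqrt L$. In this case $1/\eps\le C_1q/L$, which completes the proof.
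\end{proof}

\section{Separation between transformed product codes and spherical codes}
The failure probability in Theorem~\ref{thm:witness} is small enough for a union bound over all headers. The free scale needs one more fact, since the codeword norms can range over arbitrarily many orders of magnitude.

\begin{lemma}[Few occupied binades]
\label{lem:scales}
Let $G$ be a linear image of a product of at most $n$ alphabets of size at most $q$. The norms of the nonzero points of $G$ meet at most $8(nq)^2$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$.
\end{lemma}
\begin{proof}
Every point of $G$ is a subset sum of one list of at most $nq$ vectors, with one vector for each coordinate and level. Suppose $J\ge1$ intervals are met. Taking every other one gives $r=\lceil J/2\rceil$ points, each more than twice as long as the one before. Their $2^r$ subset sums are distinct. Each is a combination of the listed vectors with coefficients in $\{0,\dots,r\}$. Hence $r\le nq\log_2(r+1)\le2nq\sqrt r$, and so $J\le2r\le8(nq)^2$.
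\end{proof}

\begin{theorem}[Obstruction for all transforms]
\label{thm:obstruction}
Let $\cC$ be a $(K,h)$-format in which every grid has at least $\alpha n$ alphabets of size at most $q$. Then
\begin{equation}\label{eq:alpha}
\sin F(\cC)\ge\sqrt{\frac{(\alpha-C/\Lambda)_+}K}\cdot\frac\Lambda{\Lambda+Cq}.
\end{equation}
Moreover,
\begin{equation}\label{eq:main}
\sin w_{n,q}(K,h)\ge\frac1{\sqrt K}\cdot\frac\Lambda{\Lambda+Cq}.
\end{equation}
\end{theorem}

\begin{proof}
Put $L=\lfloor\Lambda/8\rfloor$ and $k=\lfloor n/2^{L-1}\rfloor$. By taking $C$ large in \eqref{eq:alpha}, we may assume that $L$ exceeds a large absolute constant and that $\alpha\ge5/L$. Then $n/(h+1)\ge2^{8L-1}$, which gives $h+\sqrt n\le2^{2-4L}n$. Hence
\begin{equation}\label{eq:klarge}
k\ge2^{3L-2}(h+\sqrt n).
\end{equation}
List the transforms as $T_1,\dots,T_K$, with repetitions if necessary. Let $U_r$ be independent $(k,L)$-witnesses for the rows of $T_r^{-1}$, and put
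\[
W=U_1+\dots+U_K,\qquad\Delta=\sqrt{\alpha-2/L}\,\Delta_0.
\]

\emph{One grid at one scale.} Fix a grid $G$ with transform $T_r$, and let $\phi_i$ be the rows of $T_r^{-1}$. Let $S$ index the alphabets of $G$ of size at most $q$. Let $\cZ_G\supset G$ be defined by the constraints with $i\in S$ only. We claim that for each fixed $\lambda>0$,
\begin{equation}\label{eq:onegrid}
\Prob\bigl(\dist(W,\lambda\cZ_G)<\Delta\bigr)\le3ne^{-k/L^3}.
\end{equation}
Put $k'=\lfloor(\alpha-1/L)k\rfloor$, so that $k'\ge(\alpha-2/L)k\ge k/L$ and $2^{L-1}k'\le|S|$. The permutation defining $U_r$ induces a uniform order $\pi'$ on $S$. Let $U'$ be the $(k',L)$-witness for $(\phi_i)_{i\in S}$ in that order.

By Hoeffding's inequality, except with probability $Le^{-2k/L^2}$, each $I_{k_t}$ contains at least $2^{t-1}k'$ elements of $S$. On this event, each projection defining $U_r$ dominates the corresponding projection defining $U'$. Given all the permutations, the covariance of $W$ thus dominates $k'/k$ times that of $U'$. So, conditionally, $W$ has the law of $\sqrt{k'/k}\,(U'+V)$ with $V$ independent of $U'$. Applying Theorem~\ref{thm:witness} to the fixed set $\sqrt{k/k'}\,\lambda\cZ_G$, with $v=V$, proves \eqref{eq:onegrid}.

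\emph{All scales.} Put $\Gamma=\sqrt{K(L+1)}$ and $\eta=\Delta/L$. Let $Q$ project orthogonally onto $\spn\{\phi_i:i\in S\}$. Then $QG$ is a linear image of $\prod_{i\in S}A_i$, and for $\lambda>0$,
\[
\dist(W,\lambda\cZ_G)=\dist(QW,\lambda QG).
\]
For each interval $[2^j,2^{j+1})$ met by the norms of $QG$, take the scales $i\eta2^{-j-1}$ with $1\le i\le\lceil2\Gamma/\eta\rceil$. Include the scale $1$ as well.

If $\|W\|\le\Gamma$ and $y\in QG$, the point of $\{\lambda y:\lambda\ge0\}$ nearest to $QW$ has norm at most $\Gamma$. It is therefore within $\eta$ of $\lambda'y$ for a listed scale $\lambda'$. Since $\Delta\ge1/(1+C_1q)$, Lemma~\ref{lem:scales} and \eqref{eq:range} show that at most $e^{C\sqrt n}$ scales are listed.

\emph{All grids.} There are at most $e^{C(h+\sqrt n)}$ pairs of a grid and a listed scale. By \eqref{eq:klarge}, the probabilities \eqref{eq:onegrid} sum to less than $1/(L+1)$ for large $L$. On the other hand $\E\|W\|^2=KL$, so $\|W\|\le\Gamma$ with probability at least $1/(L+1)$.

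Hence some $W$ with $\|W\|\le\Gamma$ is at distance at least $\Delta-\eta$ from every nonnegative multiple of every codeword. It follows that
\[
\sin^2F(\cC)\ge\frac{(\Delta-\eta)^2}{\Gamma^2}\ge\frac{\alpha-5/L}{K(1+C_1q/L)^2},
\]
which is \eqref{eq:alpha}. For large $\Lambda$, \eqref{eq:main} follows by taking $\alpha=1$ and enlarging $C$. For bounded $\Lambda$ it follows from \eqref{eq:volume}.
\end{proof}

For $K=1$, the inequality $\cos^2w\le2(1-\sin w)$ gives
\begin{equation}\label{eq:cos}
\cos^2w_{n,q}(1,h)\le Cq/\Lambda.
\end{equation}
So for fixed $q$ and $h=o(n)$, the worst-case angle tends to $\pi/2$ uniformly over all transforms. The same holds for mildly overcomplete linear decoders.

\begin{corollary}[Linear redundancy is necessary]
\label{cor:frames}
Fix $q\ge2$ and $\theta<\pi/2$. There is $\delta>0$ such that the following holds for all large $n$. If $T$ is any real $n\times(n+p)$ matrix, $|A_i|\le q$, and the directions of $T(A_1\times\dots\times A_{n+p})$ have covering radius at most $\theta$, then $p\ge\delta n$.
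\end{corollary}
\begin{proof}
The matrix must have rank $n$. Choose $n$ independent columns. Fixing the other $p$ symbols writes the code as a $q$-ary $(1,h)$-format with $h=\lceil p\log_2q\rceil$. Either $h>n$, or \eqref{eq:cos} bounds $n/(h+1)$ in terms of $q$ and $\theta$.
\end{proof}

\section{Optimality of block floating point}
We next match the bound for $K=1$. The formats that do so have $T=I$ and one scaled floating-point alphabet per block. The number of binades is chosen freely and need not be tied to a power of two.

\begin{lemma}[Block floating point]
\label{lem:bfp}
Let $0\le h\le n$. There are $q$-ary $(1,h)$-formats of this kind, with $0$ in every alphabet, that achieve the following.
\begin{enumerate}[label=(\roman*),nosep]
\item For $q\ge1$: every $v$ with $\|v\|\le1$ is within $\min\{1,C_2\Lambda/q\}$ of a codeword.
\item For $q\ge3$: $\cos^2F\ge c\min\{1,q/\Lambda\}$.
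\end{enumerate}
\end{lemma}
\begin{proof}
\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:bfp}.
\end{proof}

\begin{theorem}[One transform]
\label{thm:one}
For $q\ge3$,
\[
\frac1{\sin w_{n,q}(1,h)}-1\asymp\frac q\Lambda,
\]
and block floating point with $T=I$ attains this order.
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:main}. If $q\ge2C_2\Lambda$, Lemma~\ref{lem:bfp}(i) gives $1/\sin F-1\ge q/(2C_2\Lambda)$. Otherwise use Lemma~\ref{lem:bfp}(ii) and $1/\sin F-1\ge\frac12\cos^2F$.
\end{proof}

\begin{remark}[Consequence in bits]
Within the range \eqref{eq:range}, a worst-case angle $\theta\le\pi/4$ costs
\[
\log_2\frac1{\sin\theta}+\log_2\Lambda+O(1)
\]
bits per element. The first term is the cost of a spherical code. The second is the cost of scalar structure, and no single transform reduces it by more than a constant.
\end{remark}

\section{Choosing among several transforms}
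The witness for $K$ transforms spends a share $1/K$ of its energy against each of them. The following uncertainty principle shows that, against well-chosen rotations, no input can do better.

\begin{lemma}[Spreading rotations]
\label{lem:spread}
For $n\ge3$ and $K\ge1$ there are orthogonal matrices $O_1,\dots,O_K$ with this property. For every unit $u$ and $1\le s\le Kn$, any $s$ entries of $(O_1^\top u,\dots,O_K^\top u)\in\R^{Kn}$ have norm at most
\[
1+C\sqrt{\frac sn\log\frac{eKn}s}.
\]
\end{lemma}

\begin{lemma}[Spike and bulk]
\label{lem:spike}
Fix $K\ge1$ and $\eta>0$. There is $q_0$ such that, for $n\ge q_0$, some fixed-point alphabet $D\ni0$ with $|D|\le q_0$ has this property. Every unit $u$ admits an index $r$ and a splitting $O_r^\top u=v'+v''$ with disjoint supports such that
\[
\|v'\|^2\le\frac1K+\eta,\qquad\dist(v'',D^n)^2\le\eta.
\]
\end{lemma}
\begin{proof}[Proofs]
\renewcommand{\qedsymbol}{}
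See Appendix~\ref{app:many}.
\end{proof}

\begin{theorem}[Several transforms]
\label{thm:many}
Uniformly over the range \eqref{eq:range},
\begin{equation}\label{eq:many}
\sin w_{n,q}(K,h)\asymp\frac1q+\frac1{\sqrt K}\cdot\frac\Lambda{\Lambda+q}.
\end{equation}
If $K$ is fixed, $q\to\infty$ and $q/\Lambda\to0$, then
\[
w_{n,q}(K,h)\to\arcsin\frac1{\sqrt K}.
\]
\end{theorem}
\begin{proof}
Both lower bounds follow from \eqref{eq:volume} and \eqref{eq:main}. The upper bound in \eqref{eq:many} is proven in Appendix~\ref{app:many}. For the limit, take the format $\bigcup_rO_rD^n$ from Lemma~\ref{lem:spike}. Replacing $v'$ by zero and rounding $v''$ gives $\sin^2F\le1/K+2\eta$, and $\eta$ is arbitrary.
\end{proof}

\begin{remark}[The value of one bit]
For $K=1,2,4$ the limiting angles are $90^\circ$, $45^\circ$ and $30^\circ$. One bit that selects a transform thus achieves what $o(n)$ bits that select alphabets cannot. By \eqref{eq:many}, the spherical order $O(1/q)$ is reached exactly when $K$ has order at least $\min\{q,\Lambda\}^2$. The lower bound also applies to a scheme that draws its transform at random from $K$ candidates, since its expected error is at least the error of the best candidate.
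\end{remark}

\section{Adaptive bit allocation}
Finally, we let the header move bits between coordinates. Let $b_n(K,h,\theta)$ be the least rate of a $(K,h)$-format in $\R^n$ with $F\le\theta$. Individual alphabets may now have any size.

\begin{theorem}[Optimal rate]
\label{thm:rate}
Fix $K\ge1$ and $0<\theta<\pi/2$. If $h\to\infty$ and $h/n\to0$, then
\[
\frac{b_n(K,h,\theta)}{\log_2\Lambda}\to(1-K\sin^2\theta)_+.
\]
If $K\sin^2\theta>1$, the rate itself stays bounded.
\end{theorem}
\begin{proof}
For the lower bound, put $q=\lfloor\Lambda/\log\Lambda\rfloor$. In a grid with at most $2^{bn}$ points, at most $bn/\log_2q$ alphabets have more than $q$ elements. Since $q/\Lambda\to0$, \eqref{eq:alpha} gives
\[
K\sin^2\theta\ge1-\frac b{\log_2q}-o(1).
\]
As $\log_2q\sim\log_2\Lambda$, the lower bound follows.

For the upper bound, fix integers $p\ge1$ and $0\le j\le p$ with $j/p<K\sin^2\theta$. Define $\eta>0$ by $3\eta=\sin^2\theta-j/(pK)$, and take $q_0$ and $D$ from Lemma~\ref{lem:spike}. Divide the coordinates into $p$ groups of nearly equal size.

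Given a unit $u$, choose $r$ and $O_r^\top u=v'+v''$ as in that lemma. Spend $p$ header bits to mark the $j$ groups on which $v'$ has least energy. These groups use the alphabet $D$, and the entries of $v'$ in them are replaced by zero. This costs squared error at most $j/(pK)+\eta$.

The other groups use the union of $D$ and the alphabets of Lemma~\ref{lem:bfp}(i), applied to $v'$ with the remaining $h-p$ header bits. For large $n$, $q_1=\lceil C\Lambda/\sqrt\eta\rceil$ levels make the squared error on $v'$ in these groups at most $\eta$. Rounding $v''$ to $D$ costs at most $\eta$ in all.

The total squared error is at most $\sin^2\theta$, and the rate is at most
\[
\bigl(1-j/p+o(1)\bigr)\log_2(q_0+q_1)+\log_2q_0.
\]
Now let $j/p$ approach $\min\{1,K\sin^2\theta\}$. If $K\sin^2\theta>1$, the choice $j=p=1$ gives rate at most $\log_2q_0$.
\end{proof}

\section{Summary of theoretical results}
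The preceding sections determine the worst-case value of four resources. A single fixed transform is worth at most a constant number of bits per element. Side information about alphabets acts only through $\Lambda$, so it must have linear length to remove the loss (Theorem~\ref{thm:one}). Adaptive bit allocation, with one transform, multiplies the leading cost $\log_2\Lambda$ by $\cos^2\theta$ (Theorem~\ref{thm:rate}). A choice among $K$ transforms gives a bounded rate for every angle above $\arcsin(1/\sqrt K)$ and, with sublinear header, for no angle below it (Theorems~\ref{thm:many} and~\ref{thm:rate}).

\section{Conclusion}
The directional loss identified in~\cite{ZC} belongs to scalar formats in every basis. Among all designs with one linear transform, block floating point already makes the best use of its header, up to a constant factor in the number of levels. An unbounded further gain requires a choice of transform or, at coarse angles, a reallocation of bits.

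These are worst-case scaling laws, and they are compatible with large gains from a transform fitted to a particular data distribution. The absolute constants have not been optimized and are too large to rank specific 4-bit formats. The sharp constants in Theorem~\ref{thm:one}, and whether a non-orthogonal transform improves them, remain open.

\appendices

\section{A randomized harmonic witness}
\label{app:witness}
This appendix proves the two lemmas behind Theorem~\ref{thm:witness}. We begin with a bound on the Gaussian mass of a slightly thickened alphabet.

\begin{lemma}[Thickened alphabet]
\label{lem:thick}
Let $M=M_\eps(A;a,\bar a)$, $s=\eps a\min\{1,M\}$ and $\tilde A=A+[-s/2,s/2]$. For every $z\in\R$,
\[
\frac1s\int_{\tilde A}\exp\Bigl(-\frac{(\xi-z)^2}{8\bar a^2}\Bigr)d\xi\le\Theta_\eps(M).
\]
\end{lemma}
\begin{proof}
Let $x_0\in A$ be nearest to $z$. For $x\in A\setminus\{x_0\}$, let $g_x$ be the gap adjacent to $x$ on the side facing $x_0$. Each gap occurs once. Let $\omega_x$ be its term in $M$, and put $r_x=|x-x_0|/\bar a$.

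Build $\tilde A$ outward from $x_0$. The interval about $x_0$ contributes at most $1$. The interval about $x$ adds a set of measure $\min\{g_x,s\}$. For $\xi$ in that set, put $v=|\xi-z|/\bar a$. Since $|x-x_0|\le2|x-z|$ and $s\le\bar a$, we have $r_x\le2v+1\le9+v^2/8$. Hence $x$ contributes at most
\[
e^9\min\{1,g_x/s\}\,e^{-r_x}.
\]

If $g_x<\eps a$, then $\omega_x^2=g_x/(\eps a)$ and $s\ge\eps a\omega_x$, so $g_x/s\le\omega_x$. If $\eps a\le g_x\le\eps\bar a$, then $\omega_x=1$. These two kinds of gap contribute at most $e^9M$ together.

The remaining gaps have $\omega_x^2=\eps\bar a/g_x$. We bound the sum of $e^{-r_x}$ over them in two ways. First,
\[
e^{-r_x}\le e^{-g_x/\bar a}\le(\bar a/g_x)^{1/2}=\omega_x\eps^{-1/2},
\]
so the sum is at most $M\eps^{-1/2}$. Second, H\"older's inequality bounds it by
\[
\Bigl(\sum\omega_x\Bigr)^{2/3}\Bigl(\frac1\eps\sum\frac{g_x}{\bar a}e^{-3r_x}\Bigr)^{1/3}\le M^{2/3}\eps^{-1/3}.
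\]
Here we used that, on each side of $x_0$, the last sum is at most $\int_0^\infty e^{-3r}dr=\frac13$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:level}}]
Take $s_j$ and $\tilde A_j$ from Lemma~\ref{lem:thick}, and let $\zeta_j$ be independent and uniform on $[-s_j/2,s_j/2]$. The norm of column $j$ of $\Psi^{-1}$ is the reciprocal of the distance from row $j$ of $\Psi$ to the span of the other rows. It is thus at most $1/a_j$. For $x\in\prod_jA_j$, this gives
\[
\frac\beta2\E_\zeta\|\gamma-\Psi^{-1}(x+\zeta)\|^2\le\frac\beta2\|\gamma-\Psi^{-1}x\|^2+\Sigma,
\]
where $\Sigma=\sum_j\min\{1,M_j\}$ and we used $\beta\eps^2\le1$. Apply Jensen's inequality at the best $x$, and enlarge the domain of integration:
\[
e^{-\frac\beta2\dist(\gamma,\mathcal Y)^2}\le\frac{e^\Sigma}{\prod_js_j}\int_{\prod_j\tilde A_j}e^{-\frac\beta2\|\gamma-\Psi^{-1}\xi\|^2}d\xi.
\]
For fixed $y\in\R^d$, completing the square gives
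\[
\E\,e^{\frac14\|\gamma\|^2-\frac\beta2\|\gamma-y\|^2}=\eps^de^{-\beta\eps^2\|y\|^2/4}\le\eps^de^{-\|y\|^2/8},
\]
because $\beta+\frac12=\eps^{-2}$ and $\beta\eps^2\ge\frac12$. The expectation in the lemma is therefore at most
\[
\frac{\eps^de^\Sigma}{\prod_js_j}\int_{\prod_j\tilde A_j}e^{-\|\Psi^{-1}\xi\|^2/8}d\xi.
\]
By triangularity, $(\Psi^{-1}\xi)_j=(\xi_j-z_j)/\bar a_j$, where $z_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. Integrate in the order $\xi_d,\dots,\xi_1$, using Lemma~\ref{lem:thick} each time. The result is at most $\eps^de^\Sigma\prod_j\Theta_\eps(M_j)$, as claimed.
\end{proof}

We use two standard inequalities of Hoeffding~\cite{hoeffding}. The mean of $k$ numbers sampled without replacement from a population in $[0,1]$ deviates from the population mean by $\eta$ or more, in a given direction, with probability at most $e^{-2k\eta^2}$. A martingale whose $j$th increment lies, given the past, in an interval of length $c_j$ falls by $\eta$ or more with probability at most $\exp(-2\eta^2/\sum_jc_j^2)$.

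\begin{proof}[\textbf{Proof of Lemma~\ref{lem:budget}}]
Define a smoothed count of the large gaps of $A_i$ by
\[
N_i(s)=\frac1q\sum_{\text{gaps }g\text{ of }A_i}\frac{\sqrt g}{\sqrt g+\sqrt{\eps s}}.
\]
It takes values in $[0,1]$ and decreases in $s$. For $a\le\bar a$, a gap $g$ contributes to $q(N_i(a)-N_i(4\bar a))$ at least
\[
\frac{\sqrt g}{\sqrt g+\sqrt{\eps a}}\cdot\frac{\sqrt{\eps\bar a}}{\sqrt g+2\sqrt{\eps\bar a}}\ge\frac16\min\Bigl\{\frac g{\eps a},1,\frac{\eps\bar a}g\Bigr\}^{1/2}.
\]
Put
\begin{align*}
X_t&=\frac1{k_t}\sum_{i\in I_{k_t}}N_i\bigl(\delta_i(I_{k_t})/\sqrt{k_t}\bigr),\\
Y_j&=N_{\pi(j)}\bigl(4\sigma_j\delta_{\pi(j)}(I_j)\bigr).
\end{align*}
By \eqref{eq:scales} and the definition of $\sigma_j$, the left side of \eqref{eq:budget} is at most
\begin{equation}\label{eq:telescope}
6q\Bigl(\sum_{t=1}^LX_t-\sum_{j\le k_L}\sigma_j^2Y_j\Bigr).
\end{equation}
We show that the two sums cancel up to $8$.

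Reveal $\pi$ from its last entry to its first. Let $\mathcal G_j$ be generated by $\pi(j+1),\dots,\pi(m)$. Given $\mathcal G_j$, the set $I_j$ is known and its order is uniform. Hence
\[
\bar Y_j:=\E[Y_j\mid\mathcal G_j]=\frac1j\sum_{i\in I_j}N_i\bigl(4\sigma_j\delta_i(I_j)\bigr).
\]
As $Y_j$ is $\mathcal G_{j-1}$-measurable, the terms $\sigma_j^2(Y_j-\bar Y_j)$ are martingale increments as $j$ decreases. By \eqref{eq:sigma}, except with probability $e^{-k/3}$,
\begin{equation}\label{eq:azuma}
\sum_j\sigma_j^2Y_j\ge\sum_j\sigma_j^2\bar Y_j-1.
\end{equation}

Now let $6\le l\le L$ and $k_{l-1}<j\le k_l$. Then
\[
\sigma_j^2=\frac{2-2^{l-L}}{k_l},\qquad\text{so}\qquad4\sigma_j\le\frac1{\sqrt{k_{l-5}}}.
\]
Given $\mathcal G_j$, the set $I_{k_{l-5}}$ is a uniform sample from $I_j$. Except with probability $e^{-2k/L^2}$, the mean of the numbers $N_i(4\sigma_j\delta_i(I_j))$ over this sample is at most $\bar Y_j+1/L$. That mean is at least $X_{l-5}$, because $\delta_i(I_j)\le\delta_i(I_{k_{l-5}})$ and $N_i$ decreases. Thus
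\[
\bar Y_j\ge X_{l-5}-1/L.
\]
Suppose this holds for every such $j$. The weights $\sigma_j^2$ with $k_{l-1}<j\le k_l$ sum to $1-2^{l-L-1}$, and $0\le X_t\le1$. Hence
\begin{align*}
\sum_j\sigma_j^2\bar Y_j&\ge\sum_{l=6}^L(1-2^{l-L-1})\Bigl(X_{l-5}-\frac1L\Bigr)\\
&\ge\sum_{t=1}^{L-5}X_t-2\ \ge\ \sum_{t=1}^LX_t-7.
\end{align*}
With \eqref{eq:azuma}, this bounds \eqref{eq:telescope} by $48q$. We excluded at most $m+1$ events, each of probability at most $e^{-k/L^2}$.
\end{proof}

\section{Optimality of block floating point}
\label{app:bfp}
Both formats in Lemma~\ref{lem:bfp} use the same block scales.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bfp}}]
Divide the coordinates into $J=\max\{1,\lfloor h/2\rfloor\}$ blocks of size at most $B=\lceil n/J\rceil$. Since $J\ge(h+1)/4$, the integer $E=\lceil\log_2(4\sqrt B)\rceil$ is at most $C\Lambda$.

Let $\|v\|\le1$, with blocks $v_\nu$. Put
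\[
\kappa_\nu=\max\{1,\lceil\sqrt J\|v_\nu\|\rceil\},\qquad\rho_\nu=\kappa_\nu/\sqrt J.
\]
Then $\|v_\nu\|\le\rho_\nu$, $\sum_\nu\rho_\nu^2\le4$ and $\sum_\nu\kappa_\nu\le2J$. If $J=1$, then $\kappa_1=1$ and no header is needed. Otherwise there are at most $\binom{2J}J\le2^h$ sequences $(\kappa_\nu)$, and the header records which one occurs. Note that
\begin{equation}\label{eq:floor}
\sum_\nu B(2^{-E}\rho_\nu)^2\le\frac14.
\end{equation}

(i) Take the signed floating-point alphabet with $t\ge0$ mantissa bits, $E$ binades filling $[2^{-E},1)$, denormals below them, and the values $\pm1$. It has $2(E+1)2^t+1$ elements. It approximates each $x\in[-1,1]$ to within $2^{-t}\max\{|x|,2^{-E}\}$.

Scale this alphabet by $\rho_\nu$ in block $\nu$. By \eqref{eq:floor}, the error on $v$ is at most $2^{1-t}$. If $q\ge2E+3$, the largest admissible $t$ makes this at most $C_2\Lambda/q$. The zero vector always gives error at most $1$, which suffices for smaller $q$.

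(ii) Let $\|v\|=1$ and $p=\min\{E,\lfloor(q-1)/2\rfloor\}$. In block $\nu$ use the alphabet $\rho_\nu\{0,\pm1,\pm2,\dots,\pm2^{p-1}\}$.

By \eqref{eq:floor}, the entries with $|v_i|/\rho_\nu\in(2^{-E},1]$ carry energy at least $\frac34$. This range consists of the $E$ binades $(2^{-j},2^{1-j}]$. Some run of $p$ consecutive binades therefore carries energy at least $3p/(8E)$. Round each entry in that run toward zero, to $\pm\rho_\nu2^{-j}$, and replace all other entries by zero.

The result $y$ is a power of two times a codeword. Each rounded entry has error at most $|v_i|/2$, so
\[
\|v-y\|^2\le1-\frac34\cdot\frac{3p}{8E}.
\]
Hence $\cos^2F\ge9p/(32E)\ge c\min\{1,q/\Lambda\}$.
\end{proof}

\section{Choosing among several transforms}
\label{app:many}
We use concentration on a product of spheres, which follows from its Ricci curvature being $n-2$~\cite{ledoux}. A function on $(\Sph^{n-1})^K$ that is $1$-Lipschitz for the Euclidean metric exceeds its mean by $\tau$ or more with probability at most $e^{-(n-2)\tau^2/2}$. For $n\ge3$ this is at most $e^{-n\tau^2/6}$. The net argument below follows the pattern of~\cite{LV}.

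\begin{proof}[\textbf{Proof of Lemma~\ref{lem:spread}}]
Choose the $O_r$ independently from Haar measure. Fix a unit vector $x=(x_1,\dots,x_K)\in\R^{Kn}$. Then $\|\sum_rO_rx_r\|$ has the law of $\|\sum_r\|x_r\|\vartheta_r\|$ with independent uniform $\vartheta_r\in\Sph^{n-1}$. This function is $1$-Lipschitz and has second moment $1$. It therefore exceeds $1+\tau$ with probability at most $e^{-n\tau^2/6}$.

For each $s$, put
\[
\ell=s\log\frac{eKn}s,\qquad\eta=\frac12\sqrt{\frac s{Kn}},\qquad\tau=\sqrt{\frac{30\ell}n}.
\]
Take an $\eta$-net of the unit sphere of each $s$-dimensional coordinate subspace. Together these nets can be chosen with at most $\binom{Kn}s(3/\eta)^s\le e^{3\ell}$ points. The bound $1+\tau$ fails at one of them with probability at most $e^{-2\ell}\le e^{-2s}$. These probabilities sum to less than $1$, so some choice of the $O_r$ succeeds for all $s$.

For that choice, the map $x\mapsto\sum_rO_rx_r$ has norm at most $(1+\tau)/(1-\eta)\le1+2\eta+2\tau$ on each such subspace. Passing to the adjoint proves the lemma.
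\end{proof}

Below, $v_r=O_r^\top u$ and $v=(v_1,\dots,v_K)$, and entries are ranked by absolute value.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:spike}}]
Let $p$ be a large integer, put $q_0=2p+1$, and let $n\ge q_0$. Let $v_r'$ consist of the $\lceil n/p\rceil$ largest entries of $v_r$. By Lemma~\ref{lem:spread},
\[
\sum_r\|v_r'\|^2\le\Bigl(1+C\sqrt{2K\log(ep)/p}\Bigr)^2\le1+\eta
\]
for large $p$. So some $r$ has $\|v_r'\|^2\le1/K+\eta$. Since $\|v_r\|=1$, its other entries are at most $\sqrt{p/n}$ in absolute value. Rounding them to $D=\{j/\sqrt{pn}:j\in\mathbb Z,\ |j|\le p\}$ costs squared error at most $1/p\le\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bound in \eqref{eq:many}}]
The bound is trivial for $q<8$. We may also assume $K\le n$. Indeed $\Lambda\le C\sqrt n$, so the bound for $K=n$ is already $O(1/q)$.

Let $s_0=\lceil n/K\rceil$. Write $v=v'+v''$, where $v'$ consists of the $s_0$ largest entries of $v$. Lemma~\ref{lem:spread} gives $\|v'\|\le C$. It also shows that the $s$th largest entry of $v$ is at most
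\[
s^{-1/2}+C\sqrt{\log(eKn/s)/n}
\]
in absolute value. Hence
\[
\|v''\|_4^4\le C\sum_{s>s_0}\frac1{s^2}+\frac C{n^2}\sum_{s\le Kn}\log^2\frac{eKn}s\le\frac{CK}n.
\]
By averaging over $r$, some $r$ satisfies both
\[
\|v_r'\|\le C_3/\sqrt K\qquad\text{and}\qquad\|v_r''\|_4^4\le C_3/n.
\]
The encoder selects the transform $O_r$.

Put $p=\lfloor q/8\rfloor$ and
\[
D=n^{-1/2}\{0,\ \pm j/p,\ \pm p/j:1\le j\le p\}.
\]
This alphabet has at most $q/2$ elements. For $z=\sqrt n|x|$, checking the ranges $z\le1$, $1<z\le p$ and $z>p$ gives
\[
\sqrt n\,\dist(x,D)\le(1+2z^2)/p.
\]
Rounding $v_r''$ to $D$ therefore has error at most $(1+2\sqrt n\|v_r''\|_4^2)/p\le C/q$.

For $v_r'$, use Lemma~\ref{lem:bfp}(i) with $\lfloor q/2\rfloor$ levels, scaled by $C_3/\sqrt K$. The error is at most $CK^{-1/2}\min\{1,\Lambda/q\}$.

Give each coordinate the union of its two alphabets. This is a $q$-ary $(K,h)$-format. As $v_r'$ and $v_r''$ have disjoint supports, each entry can be rounded in the alphabet meant for it. Thus
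\[
\sin F\le\frac Cq+\frac C{\sqrt K}\min\Bigl\{1,\frac\Lambda q\Bigr\},
\]
which is the required bound.
\end{proof}

\end{document}
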